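\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\mathbb{P}_t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Smoothed Analysis of Greedy Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that never explores may never learn. Kannan, Morgenstern, Roth, Waggoner and Wu showed that, for linear contextual bandits, a small Gaussian perturbation of adversarial contexts removes this danger. The greedy algorithm then has regret $\tilde O(\sqrt T)$, provided it receives a warm start when each arm has its own parameter. We give a short, self-contained proof of their theorem in both of their settings, with slightly better bounds. Translating a context in two ways shows that an arm which nearly wins is, with comparable probability, pulled and informative in any given direction. One scalar supermartingale turns this into an error bound for least squares. The proof uses no matrices and no truncated Gaussians, and it needs no separate margin condition.
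\end{abstract}

\section{Introduction}

A physician learns only about the treatments she prescribes, and a lender only about the loans it makes. The usual remedy for such partial feedback is to explore, by sometimes taking an action that currently looks inferior. When the cost of that action falls on a person, one would prefer to act greedily. In the worst case, however, a greedy learner can keep a mistaken belief forever.

\citet{KMRWW} showed that this worst case is fragile when rewards are linear. If an adversary's contexts are slightly perturbed, greedy decisions gather enough data on their own. Their proof is long, mainly because the learner sees rewards only for the contexts it selects, and selection distorts the distribution of the perturbations. How much does one need to know about this distorted distribution? We show that one elementary inequality is enough.

\subsection{Our Results}

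There are $k$ arms and $T$ rounds. Contexts in $\R^d$ are chosen by an adaptive adversary and perturbed by Gaussian noise of standard deviation $\sigma$ in each coordinate. Rewards are linear in the context, with $s$-subgaussian noise. Either all arms share one parameter vector, or each arm $i$ has its own vector $\beta_i$. Section~\ref{sec:model} gives the definitions.

\begin{theorem}\label{thm:main}
Let $s\ge1$, $0<\delta\le 1/2$ and $0<\sigma\le c/\sqrt{d\ln(Tkd/\delta)}$ for a constant $c$. Against any $\sigma$-perturbed adversary, Greedy has the following guarantees, each with probability at least $1-\delta$.
\begin{enumerate}
\item In the single parameter setting, with no initial data,
\[
\Reg(T)=O\left(\frac{\sqrt{Tds\ln(Tk/\delta)}}{\sigma^2}\right).
\]
\item In the multiple parameter setting, let $b=\min_i\|\beta_i\|>0$. There is a threshold
$n_0=O\big(\frac{ds}{\sigma^8b^2}\ln\frac{dks}{\delta\sigma b}\big)$
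such that, with a warm start of any size $n\ge n_0$,
\[
\Reg(T)=O\left(\frac{\sqrt{Tkds\ln(Tk/\delta)}}{\sigma^2}\right).
\]
\end{enumerate}
The implied constants depend only on $c$, and logarithms inside $O(\cdot)$ are read as at least $1$.
\end{theorem}

This implies the main result of \citet{KMRWW}, which consists of their Theorems 3.2 and 4.2. Those theorems treat $k$ and $s$ as fixed, so taking $s\ge1$ loses nothing. They have $(\ln\frac{Td}{\delta})^{3/2}$ and $(\ln\frac{Tdk}{\delta})^{3/2}$, respectively, where we have $(\ln\frac{Tk}{\delta})^{1/2}$. Their warm start has $\sigma^{-12}$ where ours has $\sigma^{-8}$. Their lower bounds are separate results, which we do not revisit.

Apart from the Gaussian tail bound and the inequalities of Markov and Jensen, our only tool is Ville's inequality: a nonnegative supermartingale that starts at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

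\subsection{Related Work}

The closest work is that of \citet{KMRWW}, which was inspired by the stochastic analysis of \citet{BBK}. They verify a diversity condition and a margin condition for a truncated adversary, using variance and tail estimates for conditioned Gaussians. They then bound the number of rounds in which these conditions are unusable, apply a matrix Chernoff inequality, and bound how long an optimal arm waits to be pulled. We keep their per-round regret inequality \eqref{eq:round}, and their insight that after a warm start an optimal arm needs only a small push to be selected. Lemmas~\ref{lem:ls} and~\ref{lem:shift} replace the rest.

Later analyses also go through eigenvalues of the design matrix. \citet{SWB} obtain a better dependence on $\sigma$, and handle structured parameters, for an episodic and preconditioned variant of Greedy. They use restricted eigenvalue bounds, generic chaining and a margin lemma. Remark~\ref{rem:sharp} recovers their unstructured rates, up to logarithms, for Greedy itself. \citet{RSVW} adapt the eigenvalue argument to Bayesian regret with stochastic contexts. \citet{KO} treat a single parameter and contexts that are independent across rounds, under a bound on the gradient of the log-density. Lemma~\ref{lem:shift} uses this same property of the Gaussian.

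Our techniques have well-known sources. Comparing a density with its translate is the standard argument for Follow the Perturbed Leader \citep{KV} and for differential privacy \citep{DR}. Condition~\ref{cond:cover} is a variant of the small-ball condition \citep{Men}, in the martingale form of \citet{SMTJR}. Lemma~\ref{lem:ls} applies the method of mixtures \citep[see][]{APS} to an exponential moment of the excess loss, as in PAC-Bayesian analyses \citep{Zhang}. Mixing uniformly and then restricting to a small ball is a device of \citet{BK}, which \citet{LYJ} used for confidence sequences. \citet{Mou} and \citet{TFS} combine similar averaging with small-ball conditions to bound eigenvalues. What we believe to be new is the two-translation inequality of Lemma~\ref{lem:shift}, and its use to measure an arm's progress by the rounds in which it \emph{nearly} wins.

\section{Model and Preliminaries}\label{sec:model}

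Arm $i$ has an unknown parameter $\beta_i\in\R^d$ with Euclidean norm $\|\beta_i\|\le1$. In round $t=1,\dots,T$ the learner sees contexts $x_1^t,\dots,x_k^t\in\R^d$, pulls an arm $i^t$, and receives the reward $\beta_{i^t}\cdot x^t_{i^t}+\eta^t$. The noise is $s$-subgaussian: conditionally on everything that precedes the reward, $\E e^{\lambda\eta^t}\le e^{s\lambda^2/2}$ for all real $\lambda$. We take $s\ge1$ and $0<\delta\le1/2$ throughout. The regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_i\beta_i\cdot x_i^t-\beta_{i^t}\cdot x^t_{i^t}\Big).
\]

Before seeing the contexts of round $t$, Greedy computes least-squares estimates $\bh_i^t$, taking any minimizer if there are several. It then pulls the arm with the highest \emph{score} $\bh_i^t\cdot x_i^t$. Ties between arms, which \citet{KMRWW} disregard, are resolved by any ordering chosen before the contexts are seen.

\paragraph{Single Parameter Setting.} Every $\beta_i$ equals the same vector $\beta$. Every $\bh_i^t$ equals one estimate $\bh^t$, fitted to all earlier observations.

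\paragraph{Multiple Parameter Setting.} The estimate $\bh_i^t$ is fitted to the earlier observations of arm $i$ alone. These include a \emph{warm start} of $n\ge1$ samples per arm. We regard these samples as preliminary steps $t=1-kn,\dots,0$, in which no regret is charged. A \emph{step} is either a warm start sample or a round.

\subsection{Perturbed Adversaries}

In each round, a \emph{$\sigma$-perturbed adversary} looks at the past and chooses means $\mu_1^t,\dots,\mu_k^t$ in the unit ball. The contexts are then drawn independently, with $x_i^t\sim\mathcal N(\mu_i^t,\sigma^2I)$. A warm start context is generated in the same way, for an arm specified before the perturbation is drawn. We write $\Pt$ for probability conditioned on everything that precedes the perturbations of step $t$, including that step's means and estimates.

Fix any $R\ge2+\sigma\sqrt{2d\ln(6Tkd/\delta)}$. Let $\cE$ be the event that all contexts in rounds $1,\dots,T$ have norm at most $R$. The Gaussian tail bound, applied to each of the $Tkd$ perturbation coordinates, gives $\mathbb P(\cE)\ge1-\delta/3$. We never condition on $\cE$; we only intersect it with other events. Define
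\[
\rho=\frac{\sigma^2}{3R^2},\qquad K=\Big(\frac{9kR}{\delta}\Big)^2,\qquad
\eps(m)=\frac7\rho\sqrt{\frac{ds\ln(Km)}{m}}.
\]
Since $R\ge\max\{2,\sigma\}$, we have $\rho\le\min\{1/3,\sigma/6\}$. The function $\eps$ is decreasing on $m\ge1$, and
\begin{equation}\label{eq:sum}
\sum_{m=1}^N\eps(m)\le\frac{14}{\rho}\sqrt{Nds\ln(KT)}\qquad\text{for }N\le T.
\end{equation}
Under the hypothesis of Theorem~\ref{thm:main} we may take $R=2+3c$, because $\ln(6y)\le4\ln y$ for $y\ge2$. With this choice,
\begin{equation}\label{eq:regime}
R=O(1),\qquad \rho=\Theta(\sigma^2),\qquad K=O(k^2/\delta^2).
\end{equation}

\subsection{Proof Approach and Key Condition}

Regret is controlled by estimation error. Suppose that arm $j$ is optimal in round $t$ and Greedy pulls arm $i$. Then $\bh_i^t\cdot x_i^t\ge\bh_j^t\cdot x_j^t$, so on $\cE$ the regret of the round is at most
\begin{equation}\label{eq:round}
(\beta_j-\bh_j^t)\cdot x_j^t+(\bh_i^t-\beta_i)\cdot x_i^t\;\le\;R\,\|\bh_j^t-\beta_j\|+R\,\|\bh_i^t-\beta_i\|.
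\end{equation}
We therefore want an arm's error to shrink with the number of rounds in which it is pulled \emph{or} optimal, although only pulls produce data. We will handle both kinds of round with one notion.

\begin{definition}[Contender]
Arm $i$ is a \emph{contender} in round $t$ if $\|x_i^t\|\le R$ and Greedy would pull $i$ if its score alone were raised by $\rho\|\bh_i^t\|$.
\end{definition}

On $\cE$ the pulled arm is always a contender. With high probability, a warm start will make the optimal arm one as well. The following condition lets us count such events as if they were observations. In it, $z_t$ stands for the context added to a regression at step $t$, or $0$ if there is none.

\begin{condition}[Coverage]\label{cond:cover}
For each step $t$, let $z_t\in\R^d$ be a random vector and $A_t$ an event, both determined before the reward of that step is drawn. The vectors $z_t$ \emph{cover} the events $A_t$ if, for every step $t$ and every unit vector $v$,
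\[
\Pt(A_t)\le6\,\Pt\big(|v\cdot z_t|\ge\rho\big).
\]
\end{condition}

\section{Single Parameter Setting}

We first show that coverage makes least squares converge, and then that Gaussian perturbations provide coverage. Both lemmas hold in both settings.

\subsection{Convergence under coverage}

\begin{lemma}\label{lem:ls}
Suppose that the vectors $z_t$ cover the events $A_t$. Let $m_t=\sum_{\tau<t}\one_{A_\tau}$ and $W_t=1+\sum_{\tau<t}\|z_\tau\|^2$. Fix $\beta\in\R^d$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for every $t$ and every least-squares estimate $\bh$ fitted to the data $(z_\tau,\ \beta\cdot z_\tau+\eta^\tau)_{\tau<t}$,
\[
m_t\min\{1,\|\bh-\beta\|\}^2\le\frac{48\,ds}{\rho^2}\ln\frac{6W_t}{\delta'}.
\]
\end{lemma}

\begin{proof}
For $\theta\in\R^d$ define the quadratic function
\[
Q_t(\theta)=\frac{\rho^2}{48}\,m_t\|\theta\|^2+\sum_{\tau<t}\Big(\eta^\tau\,\theta\cdot z_\tau-(\theta\cdot z_\tau)^2\Big).
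\]

\emph{A supermartingale.} Fix $\theta$ with $0<\|\theta\|\le2$. Let $a=\rho^2\|\theta\|^2/(2s)\le1$, and let $G$ be the event $|\theta\cdot z_t|\ge\rho\|\theta\|$. After averaging over the subgaussian noise $\eta^t$, the factor $e^{(Q_{t+1}(\theta)-Q_t(\theta))/s}$ is at most
\[
\exp\Big(\frac{a}{24}\one_{A_t}-\frac{(\theta\cdot z_t)^2}{2s}\Big)
\le\exp\Big(\frac{a}{24}\one_{A_t}-a\one_G\Big)
\le1+\frac{a}{12}\big(\one_{A_t}-6\cdot\one_G\big).
\]
The last step uses $e^y\le1+2y$ and $e^{-y}\le1-y/2$ for $y\in[0,1]$. By coverage, the right side has mean at most $1$ under $\Pt$. So $e^{Q_t(\theta)/s}$ is a nonnegative supermartingale starting at $1$. By Tonelli's theorem, so is its average $M_t$ over $\theta$ uniform in the ball $\|\theta\|\le2$. By Ville's inequality, with probability at least $1-\delta'$ we have $M_t\le1/\delta'$ for all $t$. The rest of the proof is deterministic on this event.

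\emph{$Q_t$ is large in the direction of the error.} Let $\Delta=\bh-\beta$. The normal equations $\sum_{\tau<t}(\eta^\tau-\Delta\cdot z_\tau)z_\tau=0$ give $\sum_{\tau<t}\eta^\tau\Delta\cdot z_\tau=\sum_{\tau<t}(\Delta\cdot z_\tau)^2$. Put $\theta^*=\lambda\Delta$ with $\lambda=1/\max\{1,\|\Delta\|\}$, so that $\|\theta^*\|=\min\{1,\|\Delta\|\}$. The sum in $Q_t(\theta^*)$ equals $(\lambda-\lambda^2)\sum_{\tau<t}(\Delta\cdot z_\tau)^2\ge0$. Hence
\begin{equation}\label{eq:large}
Q_t(\theta^*)\ge\frac{\rho^2}{48}\,m_t\min\{1,\|\Delta\|\}^2.
\end{equation}

\emph{$Q_t$ cannot be too large.} Let $w$ be uniform in the ball $\|w\|\le1/W_t$. In the expansion of $Q_t(\theta^*+w)$, the term linear in $w$ has mean zero, and the quadratic term is at least $-\sum_{\tau<t}(w\cdot z_\tau)^2\ge-1$. So $Q_t(\theta^*+w)$ has mean at least $Q_t(\theta^*)-1$. The points $\theta^*+w$ lie in the ball of radius $2$ and fill a fraction $(2W_t)^{-d}$ of it. By Jensen's inequality,
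\[
1/\delta'\ge M_t\ge(2W_t)^{-d}\,e^{(Q_t(\theta^*)-1)/s}.
\]
As $d,s\ge1$, this gives $Q_t(\theta^*)\le ds\ln(2eW_t/\delta')$. Now use \eqref{eq:large} and $2e<6$.
\end{proof}

\subsection{The Gaussian adversary}

If we move a contender's context a distance $2\rho$ in the direction of its estimate, the arm wins with room to spare. We can use that room to move the context a further distance $\rho$ in any direction. Moves this short change the Gaussian density by at most a constant factor.

\begin{lemma}\label{lem:shift}
For every round $t$, arm $i$ and unit vector $v$,
\[
\Pt(i\text{ is a contender})\le6\,\Pt\big(i^t=i\text{ and }|v\cdot x_i^t|\ge\rho\big).
\]
\end{lemma}

\begin{proof}
Condition also on the contexts of the other arms, so that $x_i^t$ still has the density $f$ of $\mathcal N(\mu_i^t,\sigma^2I)$. Let $C$ and $D$ be the sets of values of $x_i^t$ for which the events on the left and on the right hold, respectively. Choose a unit vector $u$ with $\bh_i^t\cdot u=\|\bh_i^t\|$, and let
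\[
h_\pm=2\rho u\pm\rho v .
\]
Take any $x\in C$. Adding either $h_+$ or $h_-$ to $x$ raises the score by at least $\rho\|\bh_i^t\|$, so arm $i$ is pulled at both points $x+h_\pm$. Their inner products with $v$ differ by $2\rho$, so at least one of the two points lies in $D$. Moreover, $\|x-\mu_i^t\|\le R+1$ and $\|h_\pm\|\le3\rho=\sigma^2/R^2\le1$. Since $R\ge2$,
\begin{equation}\label{eq:density}
\ln\frac{f(x)}{f(x+h_\pm)}=\frac{h_\pm\cdot(x-\mu_i^t)+\|h_\pm\|^2/2}{\sigma^2}\le\frac{R+3/2}{R^2}<\ln3 .
\end{equation}
It follows that for every $x\in\R^d$,
\[
f(x)\one_C(x)\le3f(x+h_+)\one_D(x+h_+)+3f(x+h_-)\one_D(x+h_-).
\]
Integrate over $x$, and average over the other contexts.
\end{proof}

The two lemmas give the regret bound. By \eqref{eq:regime}, it implies part 1 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:single}
In the single parameter setting, with probability at least $1-\delta$,
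\[
\Reg(T)\le\frac{30R}{\rho}\sqrt{Tds\ln(KT)}.
\]
\end{theorem}

\begin{proof}
Let $z_t=x^t_{i^t}$, and let $A_t$ be the event that round $t$ has a contender. Summing Lemma~\ref{lem:shift} over the arms shows that the $z_t$ cover the $A_t$. With probability at least $1-\delta$, both $\cE$ and the conclusion of Lemma~\ref{lem:ls} with $\delta'=\delta/3$ hold. Then for $2\le t\le T$ we have $m_t=t-1$ and $6W_t/\delta'\le36R^2m_t/\delta\le Km_t$, so
\[
\min\{1,\|\bh^t-\beta\|\}\le\eps(t-1).
\]
The regret of round $t$ is at most $2R$, and by \eqref{eq:round} it is also at most $2R\|\bh^t-\beta\|$. Thus $\Reg(T)\le2R+2R\sum_{m=1}^{T-1}\eps(m)$, and \eqref{eq:sum} finishes the proof.
\end{proof}

\section{Multiple Parameter Setting}

We now apply the same two lemmas to each arm separately. Let $m_i^t$ be $n$ plus the number of rounds before $t$ in which arm $i$ was a contender.

\subsection{Contenders and convergence}

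An arm's estimate improves with $m_i^t$, whatever the quality of the other estimates.

\begin{lemma}\label{lem:multi}
With probability at least $1-\delta$, the event $\cE$ holds and, for all arms $i$ and rounds $t$,
\[
\min\{1,\|\bh_i^t-\beta_i\|\}\le\eps(m_i^t).
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $z_t=x_i^t$ if step $t$ yields an observation of arm $i$, and $z_t=0$ otherwise. Zero vectors do not affect the least-squares fit. Let $A_t$ be the event that step $t$ is a warm start sample of arm $i$ or a round in which $i$ is a contender. In rounds, coverage is Lemma~\ref{lem:shift}. In a warm start sample of arm $i$, the variable $v\cdot z_t$ is Gaussian with variance $\sigma^2$. So $\Pt(|v\cdot z_t|<\rho)\le\rho/\sigma\le1/6$, and coverage holds there too. Apply Lemma~\ref{lem:ls} to each arm with $\delta'=\delta/(3k)$, noting that $m_t=m_i^t$ in every round.

It remains to bound $W_t$. Each warm start context has expected squared norm at most $1+d\sigma^2\le R^2$. By Markov's inequality, with probability at least $1-\delta/3$ these $kn$ squared norms sum to at most $3knR^2/\delta$. On $\cE$, every later observation of arm $i$ has norm at most $R$ and comes from a round in which $i$ is a contender. On both events,
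\[
W_t\le1+3knR^2/\delta+(m_i^t-n)R^2\le4kR^2m_i^t/\delta ,
\]
so $6W_t/\delta'\le Km_i^t$, as required. The total failure probability is at most $k\delta'+\delta/3+\delta/3=\delta$.
\end{proof}

\subsection{Warm start and regret}

The warm start serves to make every optimal arm a contender. By \eqref{eq:regime}, the next theorem implies part 2 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:multi}
In the multiple parameter setting, let $b=\min_i\|\beta_i\|>0$ and $H=784R^2ds/(\rho^4b^2)$. If $n\ge2H\ln(HK)$, then with probability at least $1-\delta$,
\[
\Reg(T)\le\frac{20R}{\rho}\sqrt{Tkds\ln(KT)}.
\]
\end{theorem}

\begin{proof}
Since $\ln y\le y/2$, we have $H\ln(Kn)=H\ln(HK)+H\ln(n/H)\le n$. This rearranges to $\eps(n)\le\rho b/(4R)$, which is less than $b/2$ and so less than $1$. Work on the event of Lemma~\ref{lem:multi}. As $m_i^t\ge n$, for all arms $i$ and rounds $t$ we get
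\[
\|\bh_i^t-\beta_i\|\le\eps(m_i^t)\le\frac{\rho b}{4R},\qquad\text{and hence}\qquad\|\bh_i^t\|>\frac b2 .
\]
Every score is therefore within $\rho b/4$ of the corresponding expected reward. So the score of an optimal arm $j$ trails the highest score by at most $\rho b/2<\rho\|\bh_j^t\|$, and $j$ is a contender.

In each round, \emph{charge} the pulled arm and one optimal arm, unless the round has zero regret. Let $N_i\le T$ be the number of rounds in which arm $i$ is charged, so that $\sum_iN_i\le2T$. Charged arms are contenders, so at the $m$th charge of arm $i$ we have $m_i^t\ge n+m-1\ge m$. By \eqref{eq:round}, \eqref{eq:sum} and the Cauchy--Schwarz inequality,
\[
\Reg(T)\le R\sum_{i=1}^k\sum_{m=1}^{N_i}\eps(m)
\le\frac{14R}{\rho}\sqrt{ds\ln(KT)}\sum_{i=1}^k\sqrt{N_i}
\le\frac{14R}{\rho}\sqrt{2Tkds\ln(KT)}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

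\begin{remark}[A better dependence on $\sigma$]\label{rem:sharp}
Theorems~\ref{thm:single} and~\ref{thm:multi} remain true if $\rho$ is redefined as $\min\{\sigma,1\}/(6r)$, where $r=\sqrt{2\ln(2kT)}\ge1$. The bound $\rho\le\min\{1/3,\sigma/6\}$ still holds, and the only other use of the value of $\rho$ in their proofs was in \eqref{eq:density}. Now $\|h_\pm\|\le\sigma/(2r)$. So, outside an event of probability at most $2e^{-r^2/2}=1/(kT)$, both inner products $h_\pm\cdot(x_i^t-\mu_i^t)$ are at most $\sigma^2/2$, and both log-ratios are at most $1/2+1/8<\ln3$. Thus Lemma~\ref{lem:shift} holds with additive error $1/(kT)$. Coverage then holds with additive error $1/T$ in each round, and exactly in the warm start. In Lemma~\ref{lem:ls}, dividing $M_t$ by $e^{1/(12T)}$ once per round restores the supermartingale property. This turns the constant $2e$ into $2e^{13/12}$, which is still less than $6$.

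In the regime of Theorem~\ref{thm:main}, the regret bounds become $\tilde O(\sqrt{Tds}/\sigma)$ and $\tilde O(\sqrt{Tkds}/\sigma)$. The warm start becomes $\tilde O(ds/(\sigma^4b^2))$ samples per arm. Here $\tilde O$ hides logarithmic factors in all parameters, including $T$.
\end{remark}

\end{document}
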